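# Estimation of substitution and indel distances from two descendants of an arbitrary ancestor

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for estimating insertion and deletion rates from a pair of sequences have assumed that the ancestor is either observed or random. We remove both assumptions. The ancestor is an unknown string of unknown length $L$, arbitrary except that a fixed fraction of its adjacent letters differ. It evolves along two independent lineages by uniform substitutions, single-letter deletions and geometric insertions of uniform letters. The lineages may have different parameters, taken from a known compact set short of saturation.

We prove that two evolutionary distances, one measuring total divergence and one measuring indels alone, can be estimated to any fixed accuracy with failure probability at most $1/L$ for large $L$. The estimator reads only position-weighted $k$-mer sketches of polylogarithmic size, with $k=O(\log L)$. For a uniformly random ancestor of unknown length, nothing beyond these distances and the ratio of the lengths can be consistently estimated. If the lineages share their parameters, we recover the substitution, deletion and insertion rates separately, provided that $L$ is known or the base composition is bounded away from uniform. The constants come from compactness and are not explicit.

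**Keywords and phrases** $k$-mers, mutation rate, indel, alignment-free, evolutionary distance, unknown ancestor

## 1 Introduction

Two related genomes are rarely parent and child. Usually both descend from an ancestor that nobody has sequenced, and one wants to know how much mutation separates them. If substitutions are the only mutations, the ancestor does not matter: homologous letters have equal positions, and a corrected Hamming distance is accurate for every ancestor. Insertions and deletions (indels) hide the homology, and this argument fails.

In practice, distances are often computed from $k$-mer sketches [13]. Recent theory for such methods takes the source string to be fixed, so as to cover repeats. Wu, Blanca and Medvedev [17] treat substitutions in this way. Hera, Medvedev, Koslicki and Blanca [11], whose work is our starting point, add indels and prove concentration bounds for closed-form estimators of all three rates. Their theorem requires that the ancestor be observed and have a biased base composition. It also takes as input two counts that depend on the hidden mutation history.

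When the ancestor is hidden, existing guarantees make it random. Daskalakis and Roch [7] estimate an additive distance by correlating letter counts in corresponding parts of two sequences, starting from an i.i.d. root. Ganesh and Zhang [10] sharpen this approach, and the theory of pair hidden Markov models [2] also uses random sequences. Xue, Legried and Fan [18] allow an arbitrary root, but they identify parameters from the law of the descendants, and their estimators use many independent replicates. To our knowledge, it has been open whether a single pair suffices. An arbitrary ancestor contributes $L$ nuisance letters. It may be periodic, leaving no shared fluctuations to correlate, or it may itself look like the product of mutation.

We show that a single pair suffices for every sufficiently long ancestor with linearly many runs, in the model of [11] with parameters in a compact set short of saturation. We estimate a total distance and an indel distance (Theorem 2), and show that in general nothing else can be learned apart from the length ratio (Theorem 4). No molecular clock is assumed, and the rates need not be small. Unlike [11], we obtain neither closed forms nor an explicit dependence on the accuracy.

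The idea is to cancel the ancestor and measure the mutational noise that remains. The covariance of this noise extends to an analytic function, and the position of its singularities reveals the indel distance.

Several tools come from earlier work. Comparing proportional parts of the sequences is due to [7], whose metric is essentially our total distance; for $k$-mers see [1]. Such positional information is natural, since whole-sequence counts with fixed $k$ cannot give consistent trees even without indels [9]. The action of indels on generating functions is standard in trace reconstruction [6, 8, 12]. We also use a form of Bartlett's variance formula [4], the energy increment argument of [14], and selection by pairwise tests as in [5].

Section 2 defines the model, and Section 3 gives the estimator and the results. Section 4 derives the main theorem from five lemmas. Section 5 discusses computation, and Section 6 concludes. The remaining proofs are in the Appendix.

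## 2 Preliminaries

Let $\Sigma=\{A,C,G,T\}$. A *run* is a maximal stretch of equal letters. The mutation process has a parameter $\theta=(g,\ell,\kappa)$ with $g\ge0$ and $0<\kappa\le \ell/(1+g)\le1$. It replaces each letter $S_i$ of a string $S$, independently, by a *block*:

1. With probability $1-\ell/(1+g)$, the block is empty.
2. Otherwise its length is one plus a geometric variable with mean $g$, and its letters are independent and uniform.
3. In a nonempty block, the last letter is overwritten by $S_i$ with probability $\kappa(1+g)/\ell$. We then say that $S_i$ is *copied*.

The block length $M_i$ has mean $\ell$, and $S_i$ is copied with probability $\kappa$. With $w(y)=1/(1+g-gy)$,
$$\mathbf E[y^{M_i}]=\varphi(y)\triangleq1-\ell(1-y)w(y),\qquad \mathbf E[\mathbf 1\{S_i\text{ copied}\}\,y^{M_i}]=\kappa yw(y).\tag{1}$$
The model of [11] has substitution probability $p_s$, deletion probability $p_d$ and mean insertion length $g$. It is the case $\ell=1+g-p_d$, $\kappa=1-p_d-\frac43p_s$, where $\kappa>0$ is also assumed in their theorem. Read from right to left, our family also contains the TKF91 process [15] with Jukes–Cantor substitutions and no immortal link. We put $\tau=g+(1-\ell)/2\ge0$, which equals $(g+p_d)/2$ in the model of [11].

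Fix $\beta\in(0,1)$, and let $\Theta$ be the compact set of parameters with $\kappa\ge\beta$ and $g\le1/\beta$. The ancestor $S$ has length $L$. Its descendants $X$ and $Y$ are generated independently with parameters $c=(\theta_1,\theta_2)\in\Theta^2$.

A *feature* $F$ assigns a number $F_j(x)$ to each position $j$ of a string $x$, and $F(x)=\sum_jF_j(x)$. One example is the indicator that a given word starts at $j$. For the others, let $\chi$ be one of the three maps $\Sigma\to\{\pm1\}$ with mean zero and $\chi(A)=1$. For $\operatorname{Re}s>0$ and $d\ge1$, let
$$q_s(d)=\frac{(s-1/2)^{d-1}}{(s+1/2)^{d}}=(1-y)y^{d-1},\qquad y=\frac{s-1/2}{s+1/2}.$$
The $r$-point feature is
$$P^{s_1,\dots,s_{r-1}}_j(x)=\sum_{j=j_1<\dots<j_r}\ \prod_{a=1}^{r}\chi(x_{j_a})\prod_{a=1}^{r-1}q_{s_a}(j_{a+1}-j_a).$$
For $r=1$ this is $\chi(x_j)$, and we denote that feature by $\chi$. We write $\xi_i(F)$ for the sum of $F_j$ over the descendant's positions in block $i$.

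Let $\mu$ be a stationary law on $\Sigma^{\mathbb Z}$, and mutate $S\sim\mu$ with parameter $\theta$. Put $\nu(F)=\mathbf E[\xi_0(F)]/\ell$. These numbers describe the stationary law $\nu$ of the descendant. With $\zeta_i(F)=\xi_i(F)-\nu(F)M_i$, the *noise covariance* is
$$\Gamma_{\theta,\mu}(F,F')=\frac1\ell\sum_{i\in\mathbb Z}\mathbf E\big[\operatorname{Cov}(\zeta_0(F),\zeta_i(F')\mid S)\big].$$
Convergence and continuity are proved in Lemma 11. Finally, $R_\mu(u_1,\dots,u_{r-1})=\mathbf E_\mu[P_0^{u_1,\dots,u_{r-1}}(S)]$. This function is analytic when all arguments have positive real part.

## 3 Main result

The two distances are
$$d_{\rm tot}(c)=\log\frac{\sqrt{\ell_1\ell_2}}{\kappa_1\kappa_2},\qquad d_{\rm ind}(c)=\tau_1\sqrt{\ell_2/\ell_1}+\tau_2\sqrt{\ell_1/\ell_2}.$$
To first order in small rates, $d_{\rm ind}$ is the sum of $(g+p_d)/2$ over the two lineages, and $d_{\rm tot}-d_{\rm ind}$ is the sum of $\frac43p_s$. The estimator rests on an exact formula for expectations.

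▶ **Lemma 1.** *Let $u_a=(s_a+\tau)/\ell$. For every string $S$,*
$$\mathbf E[\xi_i(P^{s_1,\dots,s_{r-1}})]=\kappa(\kappa/\ell)^{r-1}P_i^{u_1,\dots,u_{r-1}}(S).$$
*In particular, $R_\nu(s_1,\dots,s_{r-1})=(\kappa/\ell)^rR_\mu(u_1,\dots,u_{r-1})$.*

A *target* is one of the features $\chi$, or $P^u$ with $u$ rational in $[2/\beta^2,\,2/\beta^2+1]$. Its *lift* $H^\theta$ is $\chi/\kappa$ or $(\ell/\kappa^2)P^{\ell u-\tau}$, respectively. Note that $\ell u-\tau\ge1/2$ on $\Theta$. By Lemma 1, $\mathbf E[\xi_i(H^\theta)]=H_i(S)$. Thus the ancestor cancels when we subtract correctly lifted counts in $X$ and $Y$.

For candidates $b=(b_1,b_2)$ and $b'=(b_1',b_2')$ in $\Theta^2$, the pair $(c,\mu)$ predicts the covariance
$$\Lambda_{c,\mu}(H^b,H'^{b'})=\Gamma_{\theta_1,\mu}(H^{b_1},H'^{b_1'})+\frac{\ell_2}{\ell_1}\Gamma_{\theta_2,\mu}(H^{b_2},H'^{b_2'}).$$
Let $C_0=1+\sup\Lambda_{c,\mu}(H^b,H^b)^{1/2}$. The construction also uses a finite set $\mathcal H$ of targets, a tolerance $\varepsilon$, and integers $k_0,B,Q$. All of these are constants, fixed in Section 4.

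**The sketch.** Fix a $C^2$ function $\psi$ supported in $[1/4,3/4]$ with $\int\psi^2=1$. For $0\le a<Q$, cut $(0,1]$ into $k^5Q^a$ equal *segments* of *level* $a$. Cut each segment into $B$ equal *windows*. For a window $J$, let $\psi_J$ and $\psi_J'$ be $\psi$ and $\psi'$ composed with the increasing affine map from $J$ onto $(0,1]$. Put
$$Z_J(F,x)=\sum_j\psi_J(j/|x|)F_j(x),\qquad Z_J'(F,x)=\sum_j\psi'_J(j/|x|)F_j(x).$$
The sketch of $x$ consists of:

- the length $|x|$;
- $Z_J$ and $Z_J'$ for the features $\chi(x_j)$ and $\chi(x_j)\chi(x_{j+d})$, for all $\chi$, all $J$ and $1\le d<k$;
- the frequency, in each segment, of each word of length at most $k_0$.

These are $O(k^6)$ numbers. We evaluate a lift from the sketch by dropping the gaps $d\ge k$.

**The estimator.** On $\mathbb R^B$ we use the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1B\sum_Jx_Jy_J$ and its norm. Fix a segment $I$, and let $N=|X||J|$ for its windows $J$. The *residual* $\mathbf r_b(H)$ is the shortest vector of the form
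$$\left(\frac{Z_J(H^{b_1},X)-Z_J(H^{b_2},Y)}{\sqrt N}-\frac{t_1Z'_J(H^{b_1},X)+t_2Z'_J(H^{b_2},Y)}{N}\right)_{J\subset I},\qquad |t_1|,|t_2|\le k^5.\tag{2}$$
The second term corrects for displacement caused by indels outside $I$. Call $b$ *small* on $I$ if $\|\mathbf r_b(H)\|\le C_0$ for all $H\in\mathcal H$. We say that $b$ *answers* $b'$ on $I$, with *witness* $\mu$, if three conditions hold:

1. The length ratio and the word frequencies predicted by $(b,\mu)$ are within $\varepsilon$ of $|X|/|Y|$ and of the frequencies recorded for $I$ in both sketches.
2. The candidate $b$ is small on $I$.
3. If $b'$ is small on $I$, then $|\langle\mathbf r_b(H),\mathbf r_{b'}(H')\rangle-\Lambda_{b,\mu}(H^b,H'^{b'})|\le\varepsilon$ for all $H,H'\in\mathcal H$.

Let $\mathcal N$ be an $e^{-k}$-net of $\Theta^2$ of size $e^{O(k)}$, and let $\alpha\in(0,1)$. At each level, select a $b\in\mathcal N$ that answers each $b'\in\mathcal N$ on all but a fraction $\alpha/10$ of the segments. If there is none, select $b$ arbitrarily. Output the medians over the levels of $d_{\rm tot}(b)$, $d_{\rm ind}(b)$ and the coordinates of $b$.

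▶ **Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. For all $\alpha,\beta,\delta\in(0,1)$, the constants above and numbers $C,L_0$ can be chosen so that the following holds. Let $L\ge L_0$ and $C\log L\le k\le L^\gamma$. Let $S$ be any string of length $L$ with at least $\alpha L$ runs, and let $c\in\Theta^2$. Then, with probability at least $1-e^{-k}$:*

1. *The estimates of $d_{\rm tot}(c)$ and $d_{\rm ind}(c)$ have error at most $\delta$.*
2. *If the letter frequencies of $S$ are at $L^1$ distance at least $\alpha$ from uniform, then the estimates of $\ell_1,\ell_2,\kappa_1,\kappa_2$ also have error at most $\delta$.*

The estimator uses neither $S$ nor $L$, apart from the rough bound needed to choose $k$. With $k$ of order $\log L$, each sketch has $O(\log^6L)$ entries. Some condition on $S$ is to be expected, since a constant ancestor emits an i.i.d. stream of letters whose law depends only on $\kappa/\ell$.

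▶ **Corollary 3.** *In the setting of Theorem 2, suppose both lineages follow the model of [11] with the same rates. If $L$ is known, or if the hypothesis of part 2 holds, then $p_s$, $p_d$ and $g$ can be estimated within $\delta$ with probability at least $1-e^{-k}$.*

Part 1 of Theorem 2 cannot be extended to further parameters, even if both strings are read in full.

▶ **Theorem 4.** *Let $c,c'\in\Theta^2$ have the same values of $\ell_1/\ell_2$, $d_{\rm tot}$ and $d_{\rm ind}$. There is $\varepsilon_0>0$ such that, for all large $n$, one can choose a distribution of $L$ for each of $c,c'$, supported on lengths of order $n$, with the following property. If $S$ is uniformly random given $L$, then the two laws of $(X,Y)$ have total variation distance at most $1-\varepsilon_0$.*

A uniformly random string has about $3L/4$ runs. So for $\alpha<3/4$, a continuous function of $c$ can be estimated consistently, uniformly over ancestors with at least $\alpha L$ runs, if and only if it is a function of these three quantities.

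▶ **Corollary 5.** *Fix a rooted binary tree with a non-identity mutation process on each edge, such that the process along every directed path has its parameter in $\Theta$. Let the root string be arbitrary with at least $\alpha L$ runs. For a small enough $\delta$, the unrooted tree is recovered from the sketches of one string per leaf, with probability tending to one as $L\to\infty$, uniformly in the root string.*

## 4 Proof outline of main theorem

We first show that the predictions $\Lambda$ determine the distances, and then that the residuals measure $\Lambda$. The lemmas are proved in Appendix B.

Fix $\chi$. Put $u*v=(uv+1/4)/(u+v)$ and
$$O_\mu(u,v)=\frac{1+2(u-\frac12)R_\mu(u)+2(v-\frac12)R_\mu(v)+\sum_{p,p'}(p-\frac12)(p'-\frac12)R_\mu(p,u*v,p')}{u+v}+2\,\frac{(u+\frac12)R_\mu(u)-(v+\frac12)R_\mu(v)}{u-v}.\tag{3}$$
The sum has four terms, with each of $p,p'$ equal to $u$ or $v$. The singularity at $u=v$ is removable, so $O_\mu$ is analytic for $\operatorname{Re}u,\operatorname{Re}v>0$.

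▶ **Lemma 6.** *Writing $\operatorname{Cov}_\mu$ and $\operatorname{Cov}_\nu$ for covariances at a single position,*
$$\Gamma_{\theta,\mu}(\chi,\chi')=\operatorname{Cov}_\nu(\chi,\chi')-\frac{\kappa^2}{\ell}\operatorname{Cov}_\mu(\chi,\chi'),\tag{4}$$
$$\Gamma_{\theta,\mu}(P^s,P^t)=O_\nu(s,t)-\frac{\kappa^4}{\ell^3}O_\mu\Big(\frac{s+\tau}\ell,\frac{t+\tau}\ell\Big)+W(s,t).\tag{5}$$
*Here $W$ is a polynomial in $s$, $t$ and the values at $s$ and $t$ of the two-point function $R_\nu$ and its derivative. Its coefficients depend on $\theta$.*

Call $\mu$ *$\chi$-constant* if $\chi(S_0)=\chi(S_1)$ almost surely. In that case the two-point and four-point functions equal $1$, and (3) gives $O_\mu=u+v+2$. Otherwise there is a singularity, at least when $R_\mu$ continues past the imaginary axis in the following way.

▶ **Lemma 7.** *Suppose $\mu$ is not $\chi$-constant. Suppose also that, for some stationary $\tilde\mu$ and some $K,\lambda,h>0$,*
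$$R_\mu(u_1,\dots,u_{r-1})=K^rR_{\tilde\mu}(\lambda u_1+h,\dots,\lambda u_{r-1}+h)\qquad(r=2,4).$$
*Then, for some real $t$, $O_\mu(\epsilon+\mathrm it,\epsilon-\mathrm it)$ is unbounded as $\epsilon\downarrow0$.*

Say that $(c,\mu)$ and $(c',\mu')$ *agree* if they predict the same length ratio and the same word frequencies in both descendants, and if, for all targets $H,H'$,
$$\Lambda_{c,\mu}(H^c,H'^{c'})=\Lambda_{c',\mu'}(H^c,H'^{c'}).$$
One lift is taken from each explanation. Whichever explanation is true, the ancestor cancels from one of the two residuals, and this is what makes their covariance measurable.

▶ **Lemma 8.** *Suppose $(c,\mu)$ and $(c',\mu')$ agree.*

1. *If $\mu(S_0\ne S_1)>0$, then $d_{\rm tot}(c)=d_{\rm tot}(c')$ and $d_{\rm ind}(c)=d_{\rm ind}(c')$.*
2. *If $S_0$ is not uniform under $\mu$, then $\kappa_i/\ell_i=\kappa_i'/\ell_i'$ for $i=1,2$.*

We now turn to a finite ancestor. A position $i$ belongs to a segment $I$ if $i/L\in I$. Let $\mu_I$ be the stationary law obtained by repeating this part of $S$ periodically. Let $\mathcal F$ be the family of functions
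$$S\mapsto\mathbf E[\xi_0(F)\mid S],\qquad S\mapsto\sum_i\operatorname{Cov}\big(\xi_0(F)-\rho M_0,\ \xi_i(F')-\rho'M_i\mid S\big).$$
Here $\theta\in\Theta$, the features $F,F'$ are lifts, and $|\rho|,|\rho'|$ are at most the supremum of all lifts. Extend $S$ periodically, and let $\sigma$ be the shift. Call $I$ *$\eta$-regular* if, for every interval $U$ of positions in $I$ and every $f\in\mathcal F$,
$$\Big|\sum_{i\in U}f(\sigma^iS)-|U|\,\mu_I(f)\Big|\le\eta|I|L.$$

▶ **Lemma 9.** *For every $\eta>0$ there is an odd $Q$ such that the following holds for large $L$ and every $S$. At more than half of the levels, all but a fraction $\alpha/20$ of the segments are $\eta$-regular.*

Let $c^\circ\in\mathcal N$ be nearest to the true parameter $c$.

▶ **Lemma 10.** *Given $\mathcal H,k_0,\varepsilon$, there are $B$ and $\eta$ such that the following holds for every fixed $Q$ and large $L$. There is an event $\mathcal G$ of probability at least $1-e^{-2k}$. For each $\eta$-regular $I$ and each $b\in\mathcal N$, there is an event $\mathcal B(I,b)$ of probability at most $\alpha/40$ that depends only on the blocks of positions in $I$. On $\mathcal G\setminus\mathcal B(I,b)$, the candidate $c^\circ$ answers $b$ on $I$ with witness $\mu_I$, even with tolerance $\varepsilon/2$.*

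**Proof of Theorem 2.** Fix a small $\delta'>0$. There are $\mathcal H$, $k_0$ and $\varepsilon\le\delta'$ with the following property. Suppose two explanations agree up to $2\varepsilon$ on the length ratio, the words of length at most $k_0$, and the targets in $\mathcal H$. Then each conclusion of Lemma 8 holds up to $\delta'$, provided that its hypothesis holds with margin $\alpha/2$. Indeed, $\Theta$ and the set of stationary laws are compact, and all predictions are continuous. A sequence of counterexamples would therefore have a limit point contradicting Lemma 8.

Choose $B,\eta$ by Lemma 10 and then $Q$ by Lemma 9. For a fixed level and a fixed $b$, the events $\mathcal B(I,b)$ are independent. By Hoeffding's inequality, they occur on more than a fraction $\alpha/20$ of the segments with probability $e^{-\Omega(k^5)}$. Take a union bound over $\mathcal N$ and the levels. With probability at least $1-e^{-k}$, at each level provided by Lemma 9, $c^\circ$ answers every $b$ with witness $\mu_I$ on all but a fraction $\alpha/10$ of the segments.

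At such a level, the selection rule has a solution. Let $\hat c$ be the one selected. Then $c^\circ$ and $\hat c$ answer each other on all but a fraction $\alpha/5$ of the segments. On each of these segments both candidates are small, so condition 3 applies to both. Hence $(c^\circ,\mu_I)$ agrees up to $2\varepsilon$ with $\hat c$ and its witness.

The average of $\mu_I(S_0\ne S_1)$ over the level is at least $\alpha-o(1)$. So this quantity is at least $\alpha/2$ on more than a fraction $\alpha/4$ of the segments. On one of them the two candidates answer each other, and therefore both distances of $\hat c$ are within $\delta'$ of those of $c^\circ$.

Under the hypothesis of part 2, the same averaging gives a segment with letter frequencies at distance at least $\alpha/2$ from uniform. It shows that each ratio $\kappa_i/\ell_i$ is within $\delta'$ as well. Since $e^{-d_{\rm tot}}=(\kappa_1/\ell_1)(\kappa_2/\ell_2)\sqrt{\ell_1\ell_2}$, these ratios, $d_{\rm tot}$ and $\ell_1/\ell_2$ determine $\ell_i$ and $\kappa_i$ by Lipschitz formulas.

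For small $\delta'$, all errors are at most $\delta$ at more than half of the levels. The same is then true of the medians. ◀

## 5 Implementation details

Once the length of a string is known, its sketch takes $O(kL)$ arithmetic operations in one pass. Each residual is a least-squares problem in two bounded variables. Because Lemma 10 has slack $\varepsilon/2$, witnesses can be restricted to a fixed finite set of stationary laws, and predictions need only a fixed precision. The search over $\mathcal N$ then takes $e^{O(k)}$ operations, which is polynomial in $L$ when $k=O(\log L)$. We have not implemented the estimator, and we do not expect its constants to be practical.

## 6 Conclusions

For an ancestor with linearly many runs, two descendants determine their total distance and their indel distance. The ancestor need not be observed, random or free of repeats. Base composition enters as it does in [11], but in a smaller role: a bias supplies further parameters, while the two distances do not require one.

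Several questions remain. The most pressing is the optimal dependence of $L$ on $\delta$, which compactness does not reveal. We also do not know whether unweighted $k$-mer counts suffice for logarithmic $k$, or how far the number of runs can be reduced. Finally, long deletions fall outside Lemma 1 and would need a new argument.

## A Standard facts

Besides the inequalities of Markov, Chebyshev and Hoeffding, we use the following.

**(F1)** (Bernstein; see [16].) A sum of $m$ independent centered variables with uniformly exponential tails exceeds $t\sqrt m$ in absolute value with probability at most $2\exp(-\Omega(\min(t^2,t\sqrt m)))$.

**(F2)** (Burkholder's inequality for the Doob martingale.) Let $f$ be a function of $m$ independent variables. If resampling any one of them changes $f$ by at most $K$ in $L^4$ norm, then $\|f-\mathbf Ef\|_4=O(K\sqrt m)$.

**(F3)** (Mean ergodic theorem.) For a stationary law and $U\in L^2$, the averages $\sum_dq_s(d)\,U\circ\sigma^d$ converge in $L^2$ to $\mathbf E[U\mid\mathcal I]$ as $s\to+\infty$. Here $\mathcal I$ is the invariant $\sigma$-field.

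**(F4)** (Herglotz.) For a stationary $\pm1$ process, $1+2\operatorname{Re}\sum_{d\ge1}z^d\,\mathbf E[x_0x_d]$ is the Poisson integral of its spectral measure. If this function extends continuously by zero to the unit circle minus $\{1\}$, then the measure is concentrated at $1$, and $x_0=x_1$ almost surely.

## B Proof of main result

From here on, $C$ denotes a constant independent of $S$, $L$ and $k$. Let $\xi_i^{(r)}$ be the value of $\xi_i$ computed after discarding all blocks beyond $i+r$.

▶ **Lemma 11.** *The following hold uniformly over $S$, $\theta\in\Theta$, all lifts, and all words of a given bounded length.*

1. *$|\xi_i^{(r)}|\le CM_i$ and $\|\xi_i-\xi_i^{(r)}\|_4\le Ce^{-r/C}$.*
2. *If $|a_i|\le1$, replacing one block of length $M$ by one of length $M'$ changes $\sum_ia_i\xi_i^{(r)}$ by at most $C(1+M+M')$.*
3. *Given $S$, the covariances between $(\xi_i,M_i)$ and $(\xi_{i'},M_{i'})$ are at most $Ce^{-|i-i'|/C}$. The functions in $\mathcal F$ are bounded, jointly continuous in $S$ and their parameters, and uniformly approximable by functions of a finite window of $S$.*

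*Proof.* The weights of a lift at gap $d$ are at most $Cy_0^d$ for some fixed $y_0\in(0,1)$. So changing the string beyond distance $d$ from $j$ changes $F_j$ by at most $Cy_0^d$. This is also true for words of bounded length. Summing over $d$ gives part 2. It also gives
$$|\xi_i-\xi_i^{(r)}|\le CM_i\,y_0^{M_{i+1}+\dots+M_{i+r}}.$$
Part 1 follows because $\varphi(y_0^4)$ is bounded away from $1$ on $\Theta$. Part 3 follows from part 1, since $\xi_i^{(r)}$ depends only on blocks $i,\dots,i+r$ and its moments are continuous in the parameters. ◀

**Proof of Lemma 1.** Condition on the block lengths and on which letters are copied. A product of values of $\chi$ at distinct positions has mean zero unless every one of these positions holds a copy. If $S_i$ and $S_{i+e}$ are copied, their copies are at distance $d=M_{i+1}+\dots+M_{i+e}$. Let $y$ correspond to $s$, and put $z=\varphi(y)$. By (1),
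$$\mathbf E[\mathbf 1\{S_{i+e}\text{ copied}\}\,q_s(d)]=\kappa(1-y)w(y)z^{e-1}=\frac\kappa\ell(1-z)z^{e-1}.$$
Since $1/(1-z)=(g+1/(1-y))/\ell$, the right side is $(\kappa/\ell)q_u(e)$ with $u=(s+\tau)/\ell$. Successive gaps involve disjoint blocks, so these factors multiply. Copying the first letter contributes the remaining factor $\kappa$. ◀

**Proof of Lemma 6.** For (4), only the term $i=0$ in $\Gamma$ is nonzero. The block law gives
$$\mathbf E[\xi_0(\chi)\xi_0(\chi')]=\ell\nu(\chi\chi'),\qquad\mathbf E[\xi_0(\chi)\mid S]=\kappa\chi(S_0),$$
$$\operatorname{Cov}(\xi_0(\chi),M_0\mid S)=\kappa(1+g-\ell)\chi(S_0),\qquad\operatorname{Var}M_0=\ell(1+2g-\ell).$$
Expanding and using $\kappa\mu(\chi)=\ell\nu(\chi)$, we get
$$\Gamma=\nu(\chi\chi')-(\kappa^2/\ell)\mu(\chi\chi')+(\ell-1)\nu(\chi)\nu(\chi'),$$
which is (4).

For (5), Lemma 11 lets us compute on an ancestor of length $n$ drawn from $\mu$, divide by $\ell n$, and let $n\to\infty$. Write
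$$P^u(x)P^v(x)=\operatorname{Dis}^{u,v}(x)+\operatorname{Int}^{u,v}(x),$$
according to whether the closed intervals spanned by the two pairs of positions are disjoint or intersect.

The density of $\operatorname{Int}^{u,v}$ under $\mu$ is $O_\mu(u,v)$. To see this, use the identities
$$q_u(d)q_v(d)=\frac{q_{u*v}(d)}{u+v},\qquad q_u(d+e)=q_u(d)\,(u-\tfrac12)\,q_u(e),$$
$$\sum_{d+e=m}q_u(d)q_v(e)=\frac{(u+\frac12)q_u(m)-(v+\frac12)q_v(m)}{u-v}.$$
There are four cases:

- Identical pairs give the term $1$ in the numerator of (3).
- Pairs sharing only their left end, or only their right end, give the next two terms.
- Four distinct positions give the sum over $p,p'$. The middle gap is covered by both pairs, and each outer gap by one of them.
- Pairs for which the right end of one is the left end of the other give the last term of (3).

Now let $u=(s+\tau)/\ell$ and $v=(t+\tau)/\ell$. The proof of Lemma 1, with weight one on the middle gap, gives $\mathbf E[\operatorname{Dis}^{s,t}(X)\mid S]=(\kappa^4/\ell^2)\operatorname{Dis}^{u,v}(S)$. The disjoint terms therefore cancel:
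$$\operatorname{Cov}(P^s(X),P^t(X)\mid S)=\mathbf E[\operatorname{Int}^{s,t}(X)\mid S]-\frac{\kappa^4}{\ell^2}\operatorname{Int}^{u,v}(S).$$
This yields the first two terms of (5).

It remains to account for the centering, which involves $R_\nu(s)$, $R_\nu(t)$, the variance of $|X|$, and covariances such as $\operatorname{Cov}(P^s(X),|X|\mid S)$. This last covariance is obtained from the computation in Lemma 1 by inserting the factor $(1+g-\ell)+(d-e\ell)$, the excess length of blocks $i,\dots,i+e$. We have
$$d\,q_s(d)=(s+\tfrac12)q_s(d)+(s^2-\tfrac14)\,\partial_sq_s(d),$$
and likewise for $e\,q_u(e)$. So its density is a combination of $R_\nu(s)$ and its derivative with polynomial coefficients. ◀

**Proof of Lemma 7.** Let $u=\epsilon+\mathrm it$ and $v=\bar u$. Then $u+v=2\epsilon$, and $u*v$ tends to $+\infty$ along the real axis. The hypothesis extends the two-point function $R_\mu$ analytically past the imaginary axis, so the last term of (3) stays bounded.

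Under $\tilde\mu$, put $x_j=\chi(S_j)$ and
$$U_p^{\pm}=\sum_dq_p(d)\,x_0x_{\pm d},\qquad A_p=\mathbf E[U_p^+\mid\mathcal I]=\mathbf E[U_p^-\mid\mathcal I].$$
The variables $U_p^\pm$ are continuous in $p$ in the uniform norm on $\operatorname{Re}p>0$. Moreover,
$$R_{\tilde\mu}(p,m,p')=\mathbf E\Big[U^-_p\sum_dq_m(d)\,U^+_{p'}\circ\sigma^d\Big].$$
By (F3), this tends to $\mathbf E[A_pA_{p'}]$ as $m\to+\infty$, locally uniformly in $p,p'$. With $G=2K^2\operatorname{Re}[(\mathrm it-\frac12)A_{\mathrm i\lambda t+h}]$, formula (3) now gives
$$\lim_{\epsilon\downarrow0}2\epsilon\,O_\mu(u,\bar u)=\mathbf E[(1+G)^2]\ge(1+\mathbf EG)^2.$$
Here $1+\mathbf EG$ is the value at $u=\mathrm it$ of
$$1+2\operatorname{Re}[(u-\tfrac12)R_\mu(u)]=1+2\operatorname{Re}\sum_{d\ge1}z^d\,\mathbf E_\mu[\chi(S_0)\chi(S_d)],\qquad z=\frac{u-1/2}{u+1/2}.$$
The imaginary axis corresponds to the unit circle minus $\{1\}$. If this value were zero for every $t$, then $\mu$ would be $\chi$-constant by (F4). So the limit is positive for some $t$. ◀

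**Proof of Lemma 8.** The length ratios agree, so $\lambda=\ell_i/\ell_i'$ does not depend on $i\in\{1,2\}$. Put $K_i=(\kappa_i'/\ell_i')/(\kappa_i/\ell_i)$.

*Letters.* Let $p,p'$ be the laws of $S_0$ under $\mu,\mu'$. The descendants' letter frequencies agree, so $p_a-\frac14=K_i(p_a'-\frac14)$ for every letter $a$. Substitute (4) into the agreement of $\Lambda$ for letter targets. The terms $\operatorname{Cov}_\nu$ cancel, leaving
$$\Big(\frac{\kappa_1}{\kappa_1'}+\frac{\kappa_2}{\kappa_2'}\Big)\operatorname{Cov}_\mu=\lambda\Big(\frac{\kappa_1'}{\kappa_1}+\frac{\kappa_2'}{\kappa_2}\Big)\operatorname{Cov}_{\mu'}.$$
The three maps $\chi$ and the constants span all functions on $\Sigma$. Hence
$$e^{-d_{\rm tot}(c)}\big(\operatorname{diag}p-pp^{\mathsf T}\big)=e^{-d_{\rm tot}(c')}\big(\operatorname{diag}p'-p'p'^{\mathsf T}\big).\tag{6}$$

We claim that $p=p'$. If $p_a=0$, the diagonal of (6) gives $p_a'\in\{0,1\}$. Since $K_i>0$, this forces $p_a'=0$ and $K_i=1$, so $p=p'$. The case $p'_a=0$ is symmetric. If all entries are positive, the off-diagonal part of (6) says that $(p_a/p_a')(p_b/p_b')$ is the same for all $a\ne b$. As there are more than two letters, the ratios $p_a/p_a'$ are all equal, which proves the claim.

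If $p$ is not uniform, we obtain $K_1=K_2=1$, which is part 2. Under the hypothesis of part 1, $p$ is not a point mass, and (6) gives $d_{\rm tot}(c)=d_{\rm tot}(c')$.

*Pairs.* Choose $\chi$ so that $\mu$ is not $\chi$-constant. Put $\Delta_i=(\tau_i-\tau_i')/\ell_i$. Then
$$d_{\rm ind}(c)-d_{\rm ind}(c')=\sqrt{\ell_1\ell_2}\,(\Delta_1+\Delta_2),$$
so we must show that $\Delta_1+\Delta_2=0$. The descendants' laws agree, so Lemma 1 gives, for $i=1,2$ and arguments with large real parts,
$$R_\mu(u_1,\dots,u_{r-1})=K_i^rR_{\mu'}\big(\lambda(u_1-\Delta_i),\dots,\lambda(u_{r-1}-\Delta_i)\big).\tag{7}$$
Substitute (5) into the agreement of $\Lambda$ for the targets $P^u$ and $P^{\lambda v}$. The terms $O_\nu$ cancel. There remain constants $a_i,a_i'>0$ such that
$$\sum_{i=1}^2a_i\,O_\mu(u,v+\Delta_i)-\sum_{i=1}^2a_i'\,O_{\mu'}\big(\lambda(u-\Delta_i),\lambda v\big)=\widetilde W(u,v).\tag{8}$$
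Here $\widetilde W$ is a polynomial in $u$, $v$ and the values of the two-point function $R_\mu$ and its derivative at $u$, $v+\Delta_1$ and $v+\Delta_2$. The identity holds on a dense subset of a real rectangle, so it persists under analytic continuation. We distinguish three cases.

*Case 1: $\Delta_1\ne\Delta_2$.* Comparing the two instances of (7) shows that adding $|\Delta_1-\Delta_2|$ to all arguments of $R_\mu$ multiplies it by the $r$-th power of a positive constant. Iterating this relation extends $R_\mu$, and hence $R_{\mu'}$, to entire functions. It also verifies the hypothesis of Lemma 7 with $\tilde\mu=\mu$.

By (3), both $O_\mu$ and $O_{\mu'}$ extend analytically to $\{u+v\ne0\}$, and $\widetilde W$ is entire. So (8) holds on the connected complement of the parallel hyperplanes $u+v=\pm\Delta_i$.

By Lemma 7, the $i$-th term of the first sum is unbounded near a point with $u+v=-\Delta_i$. The other term of that sum is bounded there. So some term of the second sum is unbounded there, which requires $-\Delta_i\in\{\Delta_1,\Delta_2\}$. Negation therefore permutes $\{\Delta_1,\Delta_2\}$, and $\Delta_1+\Delta_2=0$.

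*Case 2: $\Delta_1=\Delta_2$ and $\mu'$ is $\chi$-constant.* By (7), the two-point and four-point functions $R_\mu$ are the constants $K_1^2$ and $K_1^4$. So Lemma 7 applies with $\tilde\mu=\mu'$. But $O_{\mu'}$ and $\widetilde W$ are polynomials, and (8) makes $O_\mu$ a polynomial. This case cannot occur.

*Case 3: $\Delta_1=\Delta_2=\Delta$ and $\mu'$ is not $\chi$-constant.* The two explanations now have symmetric roles, and exchanging them reverses the sign of $\Delta$. So it suffices to rule out $\Delta<0$. In that case (7) verifies the hypothesis of Lemma 7, and it extends $R_\mu$ to arguments with real part greater than $\Delta$. Replacing $v$ by $v-\Delta$ in (8) expresses $O_\mu(u,v)$ as a function analytic on $\operatorname{Re}u,\operatorname{Re}v>\Delta$. This contradicts Lemma 7. ◀

**Proof of Lemma 9.** By Lemma 11, there is a $K$ such that every $f\in\mathcal F$ is within $\eta/4$ of a function of $S_{-K},\dots,S_K$. For $t\in(0,1]$, let $e(t)$ be the indicator vector of the word of length $2K+1$ centered at position $\lceil tL\rceil$. For $0\le a\le Q$, let $e_a(t)$ be the average of $e$ over the level-$a$ segment containing $t$.

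The differences $e_{a+1}-e_a$ are orthogonal, so $\sum_{a<Q}\int|e_{a+1}-e_a|^2\le1$. More than half of these integrals are at most $3/Q$. At such a level, the mean of $|e_{a+1}-e_a|^2$ over $I$ is at most $60/(\alpha Q)$ for all but a fraction $\alpha/20$ of the segments $I$.

Any subinterval $U$ of such an $I$ consists of whole segments of level $a+1$ and at most two partial ones. Thus
$$\Big|\int_U(e-e_a)\Big|\le|I|\big(\sqrt{60/(\alpha Q)}+4/Q\big).$$
For $Q$ large in terms of $K$, $\alpha$ and $\eta$, this implies $\eta$-regularity. Rounding and end effects contribute only $o(|I|L)$. ◀

**Proof of Lemma 10.** The notation $\tilde O$ hides powers of $k$ with absolute exponents. We choose $\gamma$ so small that each such power is at most $L^{1/10}$. All $o(1)$ terms are uniform in $S$, $c$, $I$ and $b$.

*Step 1: the event $\mathcal G$.* Consider both lineages, all lifts of targets in $\mathcal H$ by members of $\mathcal N$, and all words of length at most $k_0$. Let $\mathcal G$ be the event that, for all positions $i$ and all intervals $U$,
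$$M_i\le k^2,\qquad|\xi_i-\xi_i^{(k^2)}|\le L^{-2},$$
$$\Big|\sum_{i\in U}(M_i-\ell)\Big|\le k^2\sqrt{|U|},\qquad\Big|\sum_{i\in U}\big(\xi^{(k^2)}_i-\mathbf E\xi^{(k^2)}_i\big)\Big|\le2k^4\sqrt{|U|}.$$
Each condition fails with probability $L^{O(1)}e^{-\Omega(k^2)}$, by Lemma 11 and (F1). For the last one, split $U$ into residue classes modulo $k^2+1$, within which the terms are independent; this device is also used in [11]. There are $e^{O(k)}$ conditions, so $\Pr[\mathcal G]\ge1-e^{-2k}$.

On $\mathcal G$, replacing $\xi_i$ by $\xi_i^{(k^2)}$ changes every sum below by $o(1)$. So does dropping the gaps $d\ge k$, once the constant in $k\ge C\log L$ is large. From now on, $\xi_i$ denotes the truncated variable.

Define the displacement $D_i=M_1+\dots+M_i-i|X|/L$. On $\mathcal G$ we have $|D_i|\le2k^2\sqrt L$. So the positions of $X$ in $I$ come from the positions of $S$ in $I$, up to $\tilde O(\sqrt L)$ exceptions. Hence the word frequencies in $I$ are within $o(1)$ of those predicted by $(c,\mu_I)$. The same holds for $Y$ and for the length ratio. This proves condition 1 in the definition of answering.

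*Step 2: expansion of a window count.* Fix a regular $I$, a window $J\subset I$ and a lift $F$, and work on $\mathcal G$. Put $n=L|J|$, which is of order $L/k^5$ and satisfies $n/N=L/|X|$. If $j$ lies in block $i$, Taylor's formula gives
$$\psi_J(j/|X|)=\psi_J(i/L)+\psi_J'(i/L)\,D_i/N+\tilde O(1/L).$$
Therefore
$$Z_J(F,X)=\sum_i\psi_J(i/L)\,\xi_i+\frac1N\sum_i\psi_J'(i/L)\,D_i\,\xi_i+\tilde O(1).$$

In the second sum we may replace $\xi_i$ by $\mathbf E\xi_i$ at a cost of $\tilde O(L^{1/4})=o(\sqrt n)$. Indeed, cut the positions into intervals of length about $\sqrt L$. On each one, the coefficient $\psi_J'D_i/N$ is $\tilde O(L^{-1/2})$ and varies by $\tilde O(L^{-3/4})$. The sum of $\xi_i-\mathbf E\xi_i$ there is $\tilde O(L^{1/4})$, and the sum of its absolute values is $\tilde O(L^{1/2})$. So each interval costs $\tilde O(L^{-1/4})$.

Let $i_0$ be the last position before $I$, or $0$ for the first segment. Then
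$$D_i=D_{i_0}+\sum_{i_0<i'\le i}(M_{i'}-\ell)-(i-i_0)\big(|X|/L-\ell\big).$$
The last term contributes $O(nk^2/\sqrt L)=O(\sqrt{n/k})$ to $Z_J$, which is $o(\sqrt n)$. Define the deterministic quantities
$$m_J=\sum_i\psi_J(i/L)\,\mathbf E\xi_i,\qquad v_J(i)=\frac1n\sum_{i'\ge i}\psi_J'(i'/L)\,\mathbf E\xi_{i'},\qquad v_J=v_J(i_0).$$
Let $\rho=\nu(F)$, computed from $\mu_I$, and put $\zeta_i=\xi_i-\rho M_i$. Regularity and summation by parts give, for $i$ in $I$,
$$v_J(i)=-\ell\rho\,\psi_J(i/L)+O(B\eta)+o(1).$$
Exchange the order of summation in the middle term of $D_i$, and use $L/|X|=1/\ell+\tilde O(L^{-1/2})$. We obtain
$$Z_J(F,X)=m_J+\frac{L}{|X|}D_{i_0}v_J+\sum_i\psi_J(i/L)(\zeta_i-\mathbf E\zeta_i)+f_J+o(\sqrt n),\tag{9}$$
where
$$f_J=\frac1\ell\sum_{i\text{ in }I}(M_i-\ell)\big(v_J(i)+\ell\rho\,\psi_J(i/L)\big).$$
Without conditioning on $\mathcal G$, the variable $f_J$ is a sum of about $Bn$ independent centered terms. Thus $\mathbf Ef_J^2\le(CB^3\eta^2+o(1))\,n$. A first-order estimate also gives, on $\mathcal G$,
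$$Z_J'(F,X)=nv_J+\tilde O(\sqrt L).\tag{10}$$
The same formulas hold for $Y$.

*Step 3: the residuals.* For a candidate $b$ and a target $H$, let $\mathbf e_b(H)$ have coordinates
$$\frac1{\sqrt{\ell_1n}}\sum_i\psi_J(i/L)\big[(\zeta_i^X-\mathbf E\zeta_i^X)-(\zeta_i^Y-\mathbf E\zeta_i^Y)\big],$$
where the lifts are $H^{b_1}$ and $H^{b_2}$. Let $\mathbf f_b(H)$ have coordinates $(f_J^X-f_J^Y)/\sqrt{\ell_1n}$. Both vectors depend only on the blocks of positions in $I$.

By (9) and (10), on $\mathcal G$ every vector (2) has the form
$$\mathbf e_b(H)+\mathbf f_b(H)+\mathbf w+o(1).\tag{11}$$
Here $\mathbf w$ lies in the span of the three deterministic vectors $(m_J^X-m_J^Y)_J$, $(v_J^X)_J$ and $(v_J^Y)_J$.

The values of $t_1,t_2$ that cancel the displacement terms are $O(k^2\sqrt{L/N})=O(k^{9/2})$, so they are allowed in (2). For $b=c^\circ$, Lemma 1 gives $m_J^X-m_J^Y=O(ne^{-k})=o(1)$, because lifts are Lipschitz in their parameter. Thus, for $c^\circ$, one of the vectors (2) has $\mathbf w=o(1)$.

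The coordinates of $\mathbf e_b(H)$ are centered. They are independent across windows, because $\psi$ vanishes near the ends of a window and the $\xi_i$ are truncated. Their fourth moments are bounded, by (F2) and part 2 of Lemma 11. By regularity and part 3 of Lemma 11, the covariance of the $J$-th coordinates of $\mathbf e_b(H)$ and $\mathbf e_{b'}(H')$ is
$$\Lambda_{c,\mu_I}(H^b,H'^{b'})+O(B\eta)+o(1).$$

Now fix $b$. Let $V$ be the sum of the spans in (11) over the two candidates $c^\circ,b$ and all $H\in\mathcal H$, and let $\Pi$ be the orthogonal projection onto $V$. Since $V$ is deterministic and has dimension at most $6|\mathcal H|$, each of the corresponding vectors $\mathbf e$ satisfies $\mathbf E\|\Pi\mathbf e\|^2\le C|\mathcal H|/B$.

Given $\varepsilon_1>0$, choose $B$ large and then $\eta$ small. By the inequalities of Chebyshev and Markov, the following hold for all these vectors, outside an event $\mathcal B(I,b)$ of probability at most $\alpha/40$:

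- each inner product $\langle\mathbf e,\mathbf e'\rangle$ is within $\varepsilon_1$ of the corresponding value of $\Lambda_{c,\mu_I}$;
- $\|\Pi\mathbf e\|\le\varepsilon_1$ and $\|\mathbf f\|\le\varepsilon_1/2$.

*Step 4: conclusion.* Work on $\mathcal G\setminus\mathcal B(I,b)$. Let $\mathbf e=\mathbf e_{c^\circ}(H)$. The residual $\mathbf r=\mathbf r_{c^\circ}(H)$ is within $\varepsilon_1$ of $\mathbf e+\mathbf w$ for some $\mathbf w\in V$. By minimality, $\|\mathbf r\|\le\|\mathbf e\|+\varepsilon_1$. So $c^\circ$ is small on $I$ once $\varepsilon_1$ is small, which is condition 2.

Also $\|\mathbf e+\mathbf w\|\le\|\mathbf e\|+2\varepsilon_1$. Squaring, and using $|\langle\mathbf e,\mathbf w\rangle|\le\varepsilon_1\|\mathbf w\|$, gives $\|\mathbf w\|=O(\sqrt{\varepsilon_1})$. Hence $\|\mathbf r-\mathbf e\|=O(\sqrt{\varepsilon_1})$.

Suppose that $b$ is small on $I$. The residual $\mathbf r'=\mathbf r_b(H')$ is within $\varepsilon_1$ of $\mathbf e'+\mathbf w'$, where $\mathbf e'=\mathbf e_b(H')$ and $\mathbf w'\in V$. Smallness gives $\|\mathbf w'\|=O(1)$. Therefore
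$$\langle\mathbf r,\mathbf r'\rangle=\langle\mathbf e,\mathbf e'\rangle+\langle\Pi\mathbf e,\mathbf w'\rangle+O(\sqrt{\varepsilon_1})=\Lambda_{c,\mu_I}(H^{c^\circ},H'^{b})+O(\sqrt{\varepsilon_1}).$$
The implied constants depend only on $\beta$. Replacing $c$ by $c^\circ$ in the subscript costs $o(1)$. For small $\varepsilon_1$, this is condition 3 with tolerance $\varepsilon/2$. ◀

## C Proofs of the remaining results

**Proof of Corollary 3.** With equal parameters, $d_{\rm ind}=g+p_d$ and $d_{\rm tot}=\log(\ell/\kappa^2)$. Hence
$$g=\frac{d_{\rm ind}+\ell-1}2,\qquad p_d=\frac{d_{\rm ind}-\ell+1}2,\qquad p_s=\frac34\Big(1-p_d-\sqrt\ell\,e^{-d_{\rm tot}/2}\Big).$$
Estimate $\ell$ by $|X|/L$, which is accurate on $\mathcal G$, or by part 2 of Theorem 2. Apply the theorem with a smaller $\delta$. ◀

**Proof of Theorem 4.** Call an ancestral letter *shared* if it is copied in both lineages. Cut a uniformly random ancestor after each shared letter. The resulting pieces of $(X,Y)$ are i.i.d. pairs of strings. Given their two lengths, the letters of a piece are independent and uniform, except that the two last letters coincide.

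Let $E=\kappa_1\kappa_2\,y_1w_1(y_1)\,y_2w_2(y_2)$ and $\Phi=\varphi_1(y_1)\varphi_2(y_2)$. By (1), the two lengths of a piece have generating function $E/(1-\Phi+E)$, which is a function of $E/(1-\Phi)$. Let $s_i$ correspond to $y_i$. The substitution in the proof of Lemma 1 gives
$$\frac E{1-\Phi}=\frac{e^{-d_{\rm tot}}\,(s_1-\frac12)(s_2-\frac12)}{s_1\sqrt{\ell_2/\ell_1}+s_2\sqrt{\ell_1/\ell_2}+d_{\rm ind}}.$$
So the law of a piece is the same under $c$ and $c'$.

For $n\le|x|\le3n/2$, define
$$\pi(x,y)=\sum_{L\ge1}\Pr\big[X=x,\ Y=y,\ S_L\text{ is shared}\ \big|\ |S|=L\big].$$
This is the sum, over $m\ge1$, of the probability that $m$ consecutive pieces concatenate to $(x,y)$. It is therefore the same for $c$ and $c'$. By the law of large numbers, its total mass is $\Omega(n)$. By (F1), lengths $L$ outside $[n/(2\ell_1),\,2n/\ell_1]$ contribute $o(1)$ to that mass.

Under $c$, take $L$ uniform on this interval. Under $c'$, do the same with $\ell_1'$. Up to mass $o(1)$, each of the two laws of $(X,Y)$ dominates $\pi/(Cn)$. Their overlap is thus bounded below by a positive constant. ◀

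**Proof of Corollary 5.** Apply the process with parameter $\theta_1$ and then the one with parameter $\theta_2$. Each resulting block is again uniform except for a possible final copy. Its generating functions (1) are $\varphi_1(\varphi_2(y))$ and $\kappa_1\kappa_2\,y\,w_2(y)\,w_1(\varphi_2(y))$. These are the generating functions for the parameter $(g_2+g_1\ell_2,\ \ell_1\ell_2,\ \kappa_1\kappa_2)$.

Consequently, $d_{\rm tot}$ between two leaves is the sum of $\log(\sqrt\ell/\kappa)$ over the edges joining them. Since $\kappa^2\le\ell/(1+g)\le\ell$, each of these weights is nonnegative, and it vanishes only for the identity process.

Two adjacent letters are copied to adjacent positions with probability $\kappa^2/(1+g)$, independently for disjoint pairs. So, with probability tending to one, every internal string has length of order $L$ and $\Omega(L)$ runs. Condition on the string at the last common ancestor of two leaves, and apply Theorem 2 with a smaller $\alpha$. All pairwise distances are then estimated within $\delta$. Neighbor joining returns the correct unrooted tree whenever every error is less than half of the smallest edge weight [3]. ◀
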